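# A RANK LAW FOR EMPIRICAL RISK MINIMIZATION AND ITS CONSEQUENCES FOR THE UNIFORM CONVERGENCE OF MEANS

Claude

*Autonomous unpublished manuscript*

## Introduction

Vapnik and Chervonenkis [1] used $\varepsilon$-entropy to describe the uniformly bounded families $F(x,\alpha)$, $\alpha\in\Lambda$, for which the deviations

$$\Delta(\alpha)=\mathbf EF(x,\alpha)-\frac1l\sum_{i=1}^lF(x_i,\alpha)$$

tend to zero uniformly. Their last corollary says that the convergence of these means forces the convergence, in the mean, of the entire empirical distribution functions. That statement is asymptotic, and it presupposes two-sided convergence over the whole family.

The theory was built for the sake of one member of the family, the function $F(x,\hat\alpha)$ that minimizes the empirical risk [2]. Without assumptions on the family, it is known that the minimized functional is biased downwards (see [3], [4]). This says nothing about the other features of the distribution of the losses. The known bounds for whole distribution functions [5], [6] contain a measure of the capacity of the family.

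In this paper we show that the losses of the minimizer obey a law that involves neither the capacity nor the distribution. Let

$$U_i=P\{y:\ F(y,\hat\alpha)<F(x_i,\hat\alpha)\}$$

be the rank of the $i$th observed loss among the losses on new observations. Suppose that the observations are independent and that $\hat\alpha$ is an exact minimizer, with ties resolved by an order fixed in advance. Then, for every family, every penalty and every $l$, there are *independent uniform* variables $V_1,\dots,V_l$ such that

$$U_1\le V_1,\quad\dots,\quad U_l\le V_l. \tag{1}$$

Thus every distribution-free bound on an increasing function of the ranks, valid for one fixed function, remains valid at the same level for the selected function. The law is necessarily one-sided, since the observed losses may be much too small.

We prove three companions of (1).

* A converse. Among rules that depend only on differences of losses, for a finite family of at least three functions with unrestricted losses, only weighted penalized minimization obeys the law (Theorem 2).
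* A version for a randomly split or randomly labelled finite population (Theorem 3).
* A version for all members of a countable family at once, in which the violation of the bound is paid for by the optimization error (Theorem 4).

For identically distributed observations these results give finite-sample, one-sided forms of the corollary from [1], with constant one. The same holds after arbitrarily many convex combinations and monotone contractions (Theorem 5). The contraction principle for symmetrized processes [7] cannot give such statements, because symmetrization loses the sign of the deviation.

## 1. Ranks

Let $x_1,\dots,x_l$ be independent elements of a measurable space $X$, with distributions $P_1,\dots,P_l$. Write $\mathbf x=(x_1,\dots,x_l)$. Let $F(x,\alpha)$, $\alpha\in\Lambda$, be real measurable functions, not necessarily bounded. The set $\Lambda$ is arbitrary, and it carries a linear order that does not depend on the sample.

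DEFINITION. A *monotone criterion* is a function

$$J(\mathbf x,\alpha)=G_\alpha\bigl(F(x_1,\alpha),\dots,F(x_l,\alpha)\bigr),$$

where each $G_\alpha:\mathbb R^l\to[-\infty,\infty]$ is nondecreasing in every argument. Its *minimizer* $\hat\alpha(\mathbf x)$ is the least $\alpha$ at which $J(\mathbf x,\alpha)$ attains its minimum.

We always assume that the minimizer exists for almost all $\mathbf x$, and that $F(y,\hat\alpha(\mathbf x))$ is measurable in $(\mathbf x,y)$. If the minimum is attained at a single point, the order plays no role.

The principal example is the penalized empirical risk

$$R(\alpha)=\frac1l\sum_{i=1}^lF(x_i,\alpha)+\Omega(\alpha), \tag{2}$$

where $\Omega$ is any nonrandom real function. Medians, trimmed means and maxima of the losses are also monotone criteria. So is a penalty minimized under the constraint that all losses be at most a given number. In (2) one may subtract any fixed function $F_0(x)$ from all the losses without changing $\hat\alpha$, so the results also apply to excess losses.

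For any rule $\hat\alpha(\mathbf x)$, define the *ranks*

$$U_i=P_i\{y:\ F(y,\hat\alpha(\mathbf x))<F(x_i,\hat\alpha(\mathbf x))\},\qquad i=1,\dots,l.$$

A subset of a partially ordered set is *increasing* if it contains all elements larger than any of its own. Vectors are compared coordinatewise.

DEFINITION. A rule *obeys the rank law* if, for every closed increasing set $C\subset[0,1]^l$,

$$\mathbf P\{(U_1,\dots,U_l)\in C\}\le\operatorname{vol}(C). \tag{3}$$

By Strassen's theorem (see [8, Theorem 1]), condition (3) is equivalent to the existence, on an extension of the probability space, of independent uniform $V_i$ satisfying (1) almost surely. The $V_i$ are in general not independent of $\hat\alpha$.

**Theorem 1.** *For independent observations, the minimizer of any monotone criterion obeys the rank law.*

If the family consists of one function with continuous distributions, equality holds in (3) for every $C$. The condition on ties is needed: for a constant criterion, every rule would otherwise count as a minimizer.

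For the converse, let an observation be simply the vector of losses of all the candidates.

**Theorem 2.** *Let $\Lambda$ be finite, $|\Lambda|\ge3$, $X=\mathbb R^\Lambda$ and $F(x,\alpha)=x(\alpha)$. Let a rule $\hat\alpha:X^l\to\Lambda$ take all values in $\Lambda$, and let it be unchanged when the same number is added to all coordinates of any one $x_i$. If it obeys the rank law for all finitely supported $P_1,\dots,P_l$, then there are weights $k_i\ge0$, not all zero, and a function $\Omega$ such that, for every $\mathbf x$, the sum*

$$\sum_{i=1}^lk_iF(x_i,\alpha)+\Omega(\alpha) \tag{4}$$

*attains its minimum at $\hat\alpha(\mathbf x)$.*

In this setting, therefore, minimization of (4) is necessary for the rank law. By Theorem 1 it is also sufficient when ties are resolved by a fixed order.

## 2. Boxes

The necessity proof in [1] finds one quasi-cube inside a large set. Here we count the large boxes that can be completed, one after another, in a grid.

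Let $\Pi=\{1,\dots,N\}^l$. A *box* is a set $A_1\times\dots\times A_l\subset\Pi$, where the $A_i$ are arbitrary nonempty sets. Its *shape* is the vector $(|A_1|-1,\dots,|A_l|-1)$.

**Lemma 1.** *Let $\Pi$ be linearly ordered in any way. Suppose that each $j\in\Pi$ is the last point of some box $B(j)$, and let $r(j)$ be the shape of that box. Then, for every increasing set $C\subset\{0,\dots,N-1\}^l$,*

$$\#\{j:\ r(j)\in C\}\le|C|. \tag{5}$$

This is an estimate of the kind studied under the name of weak saturation. It is due to Alon [9] when $C$ is generated by one vector, and to Moshkovitz and Shapira [10] when $C$ is generated by the permutations of one vector. We use the linear algebra method of that subject (see Balogh, Bollobás, Morris and Riordan [11]), which handles every $C$.

PROOF. For a finite nonempty set $A\subset\mathbb R$, consider the divided difference

$$d_A(g)=\sum_{a\in A}g(a)\prod_{b\in A\setminus\{a\}}(a-b)^{-1}.$$

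None of its coefficients is zero, and it annihilates $z^m$ for $0\le m<|A|-1$. If $B(j)=A_1\times\dots\times A_l$, put

$$D_j=d_{A_1}\otimes\dots\otimes d_{A_l}.$$

This is a linear functional on the space of functions on $\Pi$. It involves the value at $j$ with a nonzero coefficient, and it involves no later point. Hence the functionals $D_j$ are linearly independent.

The monomials $z^m=z_1^{m_1}\cdots z_l^{m_l}$, $0\le m_i\le N-1$, form a basis of that space, and $D_j(z^m)=0$ unless $m\ge r(j)$. Consequently, if $r(j)\in C$, then $D_j$ annihilates every $z^m$ with $m\notin C$. The functionals with this property form a space of dimension $|C|$, and (5) follows. ∎

## 3. The Rank Law (Proof of Sufficiency)

PROOF OF THEOREM 1. Take independent elements $y_{ik}$, $1\le i\le l$, $k\ge1$, where $y_{ik}$ has distribution $P_i$. Each $j\in\Pi$ determines a sample

$$\mathbf x(j)=(y_{1j_1},\dots,y_{lj_l}).$$

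Almost surely all $N^l$ minimizers $\alpha_j=\hat\alpha(\mathbf x(j))$ exist. Let $B(j)$ be the box with sides

$$A_i(j)=\{j_i\}\cup\{k\le N:\ F(y_{ik},\alpha_j)<F(y_{ij_i},\alpha_j)\}.$$

Order the points $j$ lexicographically by the triples

$$\Bigl(J(\mathbf x(j),\alpha_j),\ \ \alpha_j,\ \ \sum_{i=1}^lF(y_{ij_i},\alpha_j)\Bigr), \tag{6}$$

placing points with equal triples in any order.

We check that $j$ is the last point of $B(j)$. Let $j'\in B(j)$, $j'\ne j$. Since $G_{\alpha_j}$ is nondecreasing,

$$J(\mathbf x(j'),\alpha_{j'})\le J(\mathbf x(j'),\alpha_j)\le J(\mathbf x(j),\alpha_j).$$

If the outer terms are equal, the minimum for $\mathbf x(j')$ is also attained at $\alpha_j$, and so $\alpha_{j'}\le\alpha_j$. If moreover $\alpha_{j'}=\alpha_j$, the third entry of (6) is strictly smaller for $j'$, by the definition of the sides. In every case $j'$ precedes $j$.

Let $g$ be a continuous nondecreasing function on $[0,1]^l$. Applying Lemma 1 to the sets $\{m: g(m/N)>t\}$ and integrating over $t$, we obtain

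$$N^{-l}\sum_{j\in\Pi}g\bigl(r(j)/N\bigr)\le N^{-l}\sum_{m\in\{0,\dots,N-1\}^l}g(m/N)\le\int_{[0,1]^l}g(v)\,dv. \tag{7}$$

All the vectors $r(j)$ have the same distribution. The expectation of the left side of (7) is therefore $\mathbf Eg(r(j^0)/N)$, where $j^0=(1,\dots,1)$.

Given $\mathbf x=\mathbf x(j^0)$, the coordinate $r_i(j^0)$ is binomial with parameters $N-1$ and $U_i$. Hence $r(j^0)/N\to U$ in probability as $N\to\infty$, and

$$\mathbf Eg(U)\le\int_{[0,1]^l}g(v)\,dv.$$

Finally, let $C$ be closed, nonempty and increasing. Take $g_n(u)=\max(0,\,1-n\operatorname{dist}(u,C))$, with the distance measured in the maximum norm. These functions are continuous and nondecreasing in $u$, and they decrease to the indicator of $C$ as $n\to\infty$. This gives (3). ∎

REMARK. The rank law also holds for a random draw from a posterior or Gibbs distribution $Z^{-1}e^{-J(\mathbf x,\alpha)}\mu(d\alpha)$. Here $J$ is a monotone criterion, $\mu$ is a fixed probability measure, $F$ and $J$ are jointly measurable, and $0<Z<\infty$ almost surely.

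To see this, we use the Gumbel representation (see [12]). Independently of the sample, take independent $\alpha_k$ with distribution $\mu$, and the arrival times $t_k$ of an independent unit Poisson process. The finite numbers among $t_ke^{J(\mathbf x,\alpha_k)}$ form a Poisson process of intensity $Z$, and the mark $\alpha_k$ of its first point has the required distribution. This index $k$ minimizes $J(\mathbf x,\alpha_k)+\log t_k$. So Theorem 1 applies conditionally on all the $\alpha_k$ and $t_k$.

## 4. The Rank Law (Proof of Necessity)

We need a theorem of Roberts [13] (see also [14]), stated here for losses.

*Let $\Lambda$ be finite, $|\Lambda|\ge3$, and let $\hat\alpha$ map $(\mathbb R^\Lambda)^l$ onto $\Lambda$. Suppose that whenever $\mathbf x$ and $\mathbf x'$ differ only in the $i$th entry, the values $a=\hat\alpha(\mathbf x)$ and $b=\hat\alpha(\mathbf x')$ satisfy*

$$x_i(a)-x_i'(a)\le x_i(b)-x_i'(b). \tag{8}$$

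*Then there is a sum of the form (4), with nonnegative weights that are not all zero, which attains its minimum at $\hat\alpha(\mathbf x)$ for every $\mathbf x$.*

PROOF OF THEOREM 2. It suffices to verify (8). If (8) fails, choose a number $c$ strictly between its two sides, and add $c$ to all coordinates of $x_i'$. Call the resulting vector $x_i''$. The rule still selects $b$ when $x_i'$ is replaced by $x_i''$, and

$$x_i''(a)<x_i(a),\qquad x_i(b)<x_i''(b).$$

Let $P_i$ give mass $1/2$ to each of $x_i$ and $x_i''$. Let the other distributions be concentrated at the remaining entries of $\mathbf x$. Whichever of the two vectors is observed, the selected function has a strictly smaller loss on the other one. Thus $U_i=1/2$ with probability one. This contradicts (3) for $C=\{u:u_i\ge1/2\}$. ∎

## 5. Random Arrangements of a Finite Population

Let the objects $1,\dots,N$ be put into $N$ places, all $N!$ arrangements being equally likely. Denote by $\pi(j)$ the object in place $j$. Suppose that each $\alpha$ assigns ranks to the objects by a permutation $\rho_\alpha$. The composition $\rho_\alpha\pi$ then lists the ranks place by place.

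For permutations $u,v$, write $u\preceq v$ if $u$ can be obtained from $v$ by successive exchanges, each of which puts two entries standing in decreasing order into increasing order. This is the Bruhat order. We call a criterion $J(\pi,\alpha)$ *monotone* if

$$\rho_\alpha\pi'\preceq\rho_\alpha\pi\quad\text{implies}\quad J(\pi',\alpha)\le J(\pi,\alpha).$$

There are two main examples.

(a) The permutation $\rho_\alpha$ ranks the objects by increasing loss. The first $l$ places form the training sample, and $J(\pi,\alpha)$ is a symmetric nondecreasing function of the training losses.

(b) The places carry labels $y_1\le\dots\le y_N$, and $\rho_\alpha$ ranks the objects by increasing prediction $f(\cdot,\alpha)$. The criterion is $\sum_j\chi(f(\pi(j),\alpha)-y_j)+\Omega(\alpha)$, with $\chi$ convex.

**Theorem 3.** *Suppose that a monotone criterion has a least minimizer $\hat\alpha(\pi)$ for every $\pi$, and put $\kappa(\pi)=\rho_{\hat\alpha(\pi)}\pi$. Then, for every set $C$ of permutations that is increasing in the Bruhat order,*

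$$\mathbf P\{\kappa(\pi)\in C\}\le|C|/N!.$$

In example (b), for instance, Kendall's and Spearman's coefficients between the fitted ranking and the order of the random labels are stochastically at least as large as for a fixed ranking.

PROOF. We replace the monomials of Lemma 1 by Schubert polynomials. Let $s_i$ exchange $i$ and $i+1$, and let $\operatorname{inv}v$ be the number of inversions of $v$. For $z\in\mathbb R^N$, write $zv=(z_{v(1)},\dots,z_{v(N)})$. For a polynomial $Q$, put

$$\partial_iQ(z)=\frac{Q(z)-Q(zs_i)}{z_i-z_{i+1}}.$$

We use two standard facts [15, Chapters I, II and IV].

(A) If $v=s_{i_1}\cdots s_{i_m}$ with $m=\operatorname{inv}v$, then $\partial_v=\partial_{i_1}\cdots\partial_{i_m}$ depends only on $v$. The product $u$ of any proper subsequence of the factors satisfies $u\preceq v$ and $\operatorname{inv}u<m$.

(B) There are polynomials $\mathfrak S_v$, with $\mathfrak S_{\rm id}=1$, such that $\partial_u\mathfrak S_v=\mathfrak S_{vu^{-1}}$ if $\operatorname{inv}(vu^{-1})=\operatorname{inv}v-\operatorname{inv}u$, and $\partial_u\mathfrak S_v=0$ otherwise.

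It follows that

$$\partial_v\mathfrak S_v=1,\qquad\partial_u\mathfrak S_v=0\ \text{ unless }u\preceq v. \tag{9}$$

Identify a permutation $\pi$ with the point $(\pi(1),\dots,\pi(N))$. If $z$ is such a point, expansion of the operators shows that $\partial_vQ(z)$ is a linear combination of the values $Q(zu)$, $u\preceq v$. The coefficient of $Q(zv)$ comes only from the full sequence of factors, so it is nonzero. By the triangular relations (9), the restrictions of the $N!$ polynomials $\mathfrak S_v$ form a basis of the functions on permutations.

Given $\pi$, put $z=\rho_{\hat\alpha(\pi)}^{-1}$ and $v=\kappa(\pi)$, so that $zv=\pi$. Define

$$D_\pi(Q)=\partial_vQ(z).$$

Order the arrangements lexicographically by the triples

$$\bigl(J(\pi,\hat\alpha(\pi)),\ \hat\alpha(\pi),\ \operatorname{inv}\kappa(\pi)\bigr).$$

Let $\pi'=zu$, where $u\preceq v$ and $u\ne v$. Monotonicity gives $J(\pi',\hat\alpha(\pi))\le J(\pi,\hat\alpha(\pi))$. As in Section 3, either the first two entries already place $\pi'$ before $\pi$, or they coincide. In the latter case $\kappa(\pi')=u$ has fewer inversions than $v$. So $\pi'$ precedes $\pi$, and the functionals $D_\pi$ are linearly independent.

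If $\kappa(\pi)\in C$, then by (9) the functional $D_\pi$ annihilates every $\mathfrak S_{v'}$ with $v'\notin C$. There are therefore at most $|C|$ such arrangements. ∎

## 6. Inequalities for the Whole Family

From now on $P_1=\dots=P_l=P$, except in Corollary 2. For a function $f$, put

$$T_f(c)=P\{f>c\},\qquad T_f^l(c)=\frac1l\#\{i:\ f(x_i)>c\}.$$

If $f$ is integrable, its deviation is

$$\Delta(f)=\mathbf Ef-\frac1l\sum_{i=1}^lf(x_i)=\int_{-\infty}^\infty\bigl(T_f(c)-T_f^l(c)\bigr)\,dc.$$

When $f=F(\cdot,\alpha)$, we write $\alpha$ in place of $f$.

DEFINITION. A *boundary* is a concave function $w:[0,1]\to[0,\infty)$ with $w(0)=w(1)=0$. Jumps at the endpoints are allowed. Its *crossing probability* is

$$\delta_l(w)=\mathbf P\{\nu(p)>p+w(p)\ \text{ for some }0<p<1\},$$

where $\nu(p)=l^{-1}\#\{i:V_i\ge1-p\}$ and the $V_i$ are independent and uniform.

If $w=\lambda>0$ on $(0,1)$, this is the tail of Smirnov's one-sided statistic. In that case

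$$\delta_l(w)\le e^{-2l\lambda^2}. \tag{10}$$

Massart [16] proved (10) when its right side is at most $1/2$, and Reeve [17] proved it for all $\lambda$.

For a given boundary, put

$$\Gamma_f(c)=T_f(c)+w(T_f(c))-T_f^l(c).$$

**Lemma 2.** *If $\hat\alpha$ is the minimizer of a monotone criterion, then, with probability at least $1-\delta_l(w)$, we have $\Gamma_{\hat\alpha}(c)\ge0$ for all $c$.*

PROOF. Let $p=T_{\hat\alpha}(c)$. If $F(x_i,\hat\alpha)>c$, then $V_i\ge U_i\ge1-p$. Hence $T^l_{\hat\alpha}(c)\le\nu(p)$, simultaneously for all $c$. It remains to use the definition of $\delta_l(w)$ and the almost sure equalities $\nu(0)=0$, $\nu(1)=1$. ∎

The next theorem requires neither a minimizer nor a rule for ties.

**Theorem 4.** *Let $\Lambda$ be countable, let the functions $F(x,\alpha)$ be integrable, and let $R$ be given by (2). For every boundary $w$, with probability at least $1-\delta_l(w)$,*

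$$\int\bigl[T^l_\alpha(c)-T_\alpha(c)-w(T_\alpha(c))\bigr]_+\,dc\ \le\ R(\alpha)-\inf_\beta R(\beta)\qquad\text{for all }\alpha\in\Lambda. \tag{11}$$

PROOF. Let $B$ range over the finite unions of bounded intervals with rational endpoints, including the empty set. Put $\psi_B(z)=\operatorname{mes}(B\cap(-\infty,z))$. Give the pair $(\alpha,B)$ the loss $F(x,\alpha)$ and the criterion

$$J(\alpha,B)=R(\alpha)+\int_B\Gamma_\alpha(c)\,dc.$$

In terms of $z_i=F(x_i,\alpha)$, this equals $l^{-1}\sum_i(z_i-\psi_B(z_i))$ plus a nonrandom number. Since $z-\psi_B(z)$ is nondecreasing, the criterion is monotone.

Take any finite set of pairs, and let $(\hat\alpha,\hat B)$ be the minimizer over that set. By Lemma 2, with probability at least $1-\delta_l(w)$ we have $\Gamma_{\hat\alpha}\ge0$. Every pair in the set then satisfies

$$J(\alpha,B)\ge J(\hat\alpha,\hat B)\ge R(\hat\alpha)\ge\inf_\beta R(\beta).$$

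The event that $J(\alpha,B)\ge\inf R$ for all pairs in the set decreases as the set grows. So, with the same bound on the probability,

$$-\int_B\Gamma_\alpha(c)\,dc\le R(\alpha)-\inf_\beta R(\beta)$$

for all $\alpha$ and $B$. The function $\Gamma_\alpha$ is bounded, and every bounded Borel set can be approximated in measure by sets $B$. Taking the supremum over $B$ gives (11). ∎

DEFINITION. A *monotone contraction* is a nondecreasing map $\varphi:\mathbb R\to\mathbb R$ with Lipschitz constant at most one. The *monotone hull* $H(\mathcal F)$ of a class $\mathcal F$ is the smallest convex class that contains $\mathcal F$ and is closed under $f\mapsto\varphi\circ f$ for all monotone contractions $\varphi$.

The two operations may be alternated any number of times, with a different $\varphi$ at each use. Put

$$S_w(f)=\int w(T_f(c))\,dc.$$

For $w=\lambda$ on $(0,1)$, this is $\lambda$ times the essential oscillation of $f$.

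**Theorem 5.** *Let $w$ be a boundary, and let $\mathcal F$ be a countable class of integrable functions with $S_w(f)<\infty$. With probability at least $1-\delta_l(w)$,*

$$\sup_{f\in H(\mathcal F)}\bigl[\Delta(f)+S_w(f)\bigr]=\sup_{f\in\mathcal F}\bigl[\Delta(f)+S_w(f)\bigr]. \tag{12}$$

PROOF. Write $K(f)=\Delta(f)+S_w(f)=\int\Gamma_f(c)\,dc$. We need two properties of $K$.

First, $K$ is convex. For $w_s(p)=\min(p,s)-ps$ we have

$$S_{w_s}(f)=\sup\{\mathbf Ef\chi:\ 0\le\chi\le1,\ \mathbf E\chi=s\}-s\,\mathbf Ef,$$

which is convex in $f$. A continuous boundary is the integral of the $w_s$ against the positive measure $-w''(ds)$. Any boundary is the increasing limit of the continuous boundaries $\min(w(p),np,n(1-p))$.

Second, for a monotone contraction $\varphi$,

$$K(\varphi\circ h)=\int\Gamma_h(c)\,\varphi'(c)\,dc. \tag{13}$$

This is a change of variable. Indeed, $\Gamma_{\varphi\circ h}$ vanishes outside the range of $\varphi$, and $\{\varphi\circ h>\varphi(c)\}=\{h>c\}$ wherever $\varphi'(c)>0$. The same substitution gives $S_w(\varphi\circ h)\le S_w(h)$, so $K$ is finite on the hull.

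Consider a list $f_1,\dots,f_n$ in which each entry is of one of three kinds:

1. a member of $\mathcal F$;
2. a convex combination of earlier entries;
3. a function $f_t=\varphi_t\circ h_t$, where $h_t$ is an earlier entry and $\varphi_t$ is a monotone contraction.

For the first two kinds put $h_t=f_t$ and $\varphi_t(z)=z$. Then

$$-K(f_t)=\frac1l\sum_{i=1}^l\varphi_t(h_t(x_i))-\mathbf Ef_t-S_w(f_t)$$

is a monotone criterion for the losses $h_t$. Let $\tau$ be the least index that minimizes it. By Lemma 2, $\Gamma_{h_\tau}\ge0$ with probability at least $1-\delta_l(w)$.

The entry $f_\tau$ cannot be of the second kind, since by convexity an earlier entry would be at least as good. If $\Gamma_{h_\tau}\ge0$, it cannot be of the third kind either, since (13) and $0\le\varphi_\tau'\le1$ give $K(f_\tau)\le K(h_\tau)$. Hence, with probability at least $1-\delta_l(w)$,

$$\max_{t\le n}K(f_t)\le\sup_{f\in\mathcal F}K(f). \tag{14}$$

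Let $H_0$ be the countable class generated from $\mathcal F$ by convex combinations with rational weights and by the maps $a+\psi_B$, with $a$ rational. It can be enumerated by an infinite list of the above type. The events (14) decrease with $n$, so the same bound on the probability holds with the supremum over $H_0$ on the left.

Every monotone contraction is a locally uniform limit of maps $a+\psi_B$. By induction on the number of operations and dominated convergence, each $f\in H(\mathcal F)$ is a limit of functions $g_n\in H_0$, pointwise and in $L_1(P)$. Then $\Delta(g_n)\to\Delta(f)$. Since $w$ is lower semicontinuous, Fatou's lemma gives $S_w(f)\le\liminf S_w(g_n)$. The suprema of $K$ over $H_0$ and $H(\mathcal F)$ therefore coincide, and (12) follows. ∎

The probability in Theorems 4 and 5 is exact for every $l$ and $w$. For a single function $f$ that is uniformly distributed on $[0,1]$, each of (11) and (12) forces $\Gamma_f\ge0$ almost everywhere. That event has probability $1-\delta_l(w)$.

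## 7. Corollaries

**Corollary 1.** *Let $\hat\alpha$ be the minimizer of a monotone criterion. Then, for $\lambda>0$,*

$$\mathbf P\Bigl\{\sup_c\bigl(T^l_{\hat\alpha}(c)-T_{\hat\alpha}(c)\bigr)>\lambda\Bigr\}\le e^{-2l\lambda^2}.$$

*For fixed $k$, the conditional probability that a new loss falls strictly below the $k$th smallest observed loss is stochastically at most a $\operatorname{Beta}(k,l+1-k)$ variable.*

PROOF. The first assertion follows from Lemma 2 and (10). The probability in the second is the $k$th smallest of the $U_i$, which is at most the $k$th smallest of the $V_i$. ∎

**Corollary 2.** *In example (a) of Section 5, let $N=2l$. Let $n_1(c)$ and $n_2(c)$ be the numbers of objects in the training half and in the other half whose loss under the minimizer exceeds $c$. Then, for integers $1\le m\le l$,*

$$\mathbf P\Bigl\{\max_c\bigl(n_1(c)-n_2(c)\bigr)\ge m\Bigr\}\le\binom{2l}{l-m}\Big/\binom{2l}{l}.$$

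PROOF. Let $C$ be the set of permutations in which, for some $k$, the first half contains at least $m$ more entries exceeding $k$ than the second half does. This set is increasing, and the event in question implies $\kappa(\pi)\in C$. By the reflection principle, $|C|/(2l)!$ equals the right side. Apply Theorem 3. ∎

The next two corollaries carry Corollary 6 of [1] over to the selected function. They assume no uniform convergence, and the family may change with $l$.

**Corollary 3.** *Let $\Lambda$ be countable and $0\le F\le1$. Put $\eta(\alpha)=R(\alpha)-\inf R$. With probability at least $1-e^{-2l\lambda^2}$, for all $\alpha$,*

$$|\Delta(\alpha)|\le\int_0^1|T_\alpha(c)-T^l_\alpha(c)|\,dc\le\Delta(\alpha)+2\eta(\alpha)+2\lambda.$$

*In particular, let $\alpha_l$ be chosen by any method for which $\eta(\alpha_l)\to0$ in probability. For the integral to tend to zero in probability at $\alpha_l$, it is necessary and sufficient that $\Delta(\alpha_l)\to0$ in probability.*

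PROOF. Theorem 4 with $w=\lambda$ gives, with the stated probability,

$$\int_0^1[T^l_\alpha-T_\alpha]_+\,dc\le\eta(\alpha)+\lambda\qquad\text{for all }\alpha. \tag{15}$$

Now use the identity $\int|T_\alpha-T_\alpha^l|\,dc=\Delta(\alpha)+2\int[T^l_\alpha-T_\alpha]_+\,dc$. ∎

**Corollary 4.** *Let $\hat\alpha$ be the minimizer of a monotone criterion, and let every $F(x,\alpha)$ have a continuous distribution. Put $\gamma=\frac12-\frac1l\sum_i\mathbf EU_i$. Then*

$$0\le\gamma\le\mathbf E\sup_c|T^l_{\hat\alpha}(c)-T_{\hat\alpha}(c)|\le2\sqrt\gamma+\sqrt{\frac\pi{2l}}.$$

*Thus the supremum tends to zero in probability if and only if the expected mean rank tends to $1/2$.*

PROOF. Let $\hat U$ and $\hat V$ be the empirical distribution functions of the $U_i$ and the $V_i$. By continuity of the distributions, the supremum in the statement equals $\sup_{0\le p\le1}|\hat U(p)-p|$. The lower bound follows from $\gamma=\mathbf E\int_0^1(\hat U(p)-p)\,dp$.

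Put $m=l^{-1}\sum_i(V_i-U_i)$. All its terms are nonnegative, and $\mathbf Em=\gamma$. For every $s>0$,

$$\hat V(p)\le\hat U(p)\le\hat V(p+s)+m/s.$$

Optimizing over $s$ gives $\sup_p|\hat U(p)-p|\le\sup_p|\hat V(p)-p|+2\sqrt m$. Take expectations, using Jensen's inequality and the bound (10) for each of the two signs. ∎

We now return to uniform convergence. The one-sided deviation below is the one that governs the strict consistency of empirical risk minimization [2].

**Corollary 5.** *Let $\mathcal F=\{F(\cdot,\alpha)\}$ be countable, $0\le F\le1$, and $\Delta^*=\sup_\alpha\Delta(\alpha)$. Each of the following holds with probability at least $1-e^{-2l\lambda^2}$:*

$$\Delta^*\le\sup_\alpha\int_0^1[T_\alpha(c)-T_\alpha^l(c)]_+\,dc\le\Delta^*+\lambda, \tag{16}$$

$$\Delta^*\le\sup_{f\in H(\mathcal F)}\Delta(f)\le\Delta^*+\lambda. \tag{17}$$

*In each case the expectation of the middle term exceeds $\mathbf E\Delta^*$ by at most $\sqrt{\pi/(8l)}$.*

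PROOF. The left inequalities always hold. Take $\Omega(\alpha)=-\mathbf EF(x,\alpha)$, so that $\eta(\alpha)=\Delta^*-\Delta(\alpha)$. Adding $\Delta(\alpha)$ to both sides of (15) gives (16). Inequality (17) follows from Theorem 5 with $w=\lambda$, since $S_w\ge0$ everywhere and $S_w\le\lambda$ on $\mathcal F$. Integration over $\lambda$ gives the last assertion. ∎

Applying (16) to $F$ and to $1-F$, we recover the convergence of distribution functions in Corollary 6 of [1], now with a rate.

**Corollary 6.** *Let $q>2$, and let $\mathcal F$ be a countable class with $\mathbf E|f-\mathbf Ef|^q\le\sigma^q$ for all its members. There is a constant $C_q$, depending only on $q$, such that for all $t>0$,*

$$\mathbf P\Bigl\{\sup_{H(\mathcal F)}\Delta>\sup_{\mathcal F}\Delta+\frac{t\sigma}{\sqrt l}\Bigr\}\le\frac{C_q}{t^2}.$$

PROOF. Choose $a$ with $1/q<a<1/2$, and put $w(p)=\lambda(p(1-p))^a$. By Markov's inequality, for $f\in\mathcal F$,

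$$S_w(f)\le2\lambda\int_0^\infty\min\bigl(1,(\sigma/s)^{qa}\bigr)\,ds=\frac{2qa}{qa-1}\,\lambda\sigma.$$

The process $(\nu(p)-p)/(1-p)$ is a martingale with second moment $p/(l(1-p))$. By Doob's inequality, for $k\ge1$ the probability that $|\nu(p)-p|>w(p)$ somewhere on $[2^{-k-1},2^{-k}]$ is at most

$$\frac{2^{1-k}\,2^{2a(k+2)}}{l\lambda^2}.$$

These bounds are summable in $k$, and the range $p\ge1/2$ is symmetric. Hence $\delta_l(w)\le C(a)/(l\lambda^2)$. Apply Theorem 5 with $\lambda=t(qa-1)/(2qa\sqrt l)$. ∎

As an example, let $x\in\mathbb R^d$, and suppose that the moment condition holds for all unit linear functionals. Consider networks

$$z^1=M_1x+b_1,\qquad z^{k+1}=M_{k+1}\varphi_k(z^k)+b_{k+1},$$

with scalar output $z^L$, where $\varphi_k$ applies its own monotone contraction to each coordinate. Let $\mathcal N$ be the class of all such outputs, with arbitrary depths, widths and biases, for which the product of the Frobenius norms of the $M_k$ is at most one.

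Let $m^1$ be the vector of Euclidean norms of the rows of $M_1$. Put $m^{k+1}=|M_{k+1}|\,m^k$, taking absolute values entrywise. Then $m^L\le1$. The monotone hull of the unit linear functionals is symmetric, because $-\varphi(-z)$ is a monotone contraction whenever $\varphi$ is. The map $\varphi(c+mz)/m$ is also a monotone contraction for $m>0$. By induction, each $z^k_j$ is therefore a constant plus $m^k_j$ times a member of this hull.

Restricting the unit functionals to a countable dense symmetric set changes none of the suprema of $\Delta$. The class $\mathcal N$ also contains all these functionals. Writing $\bar x$ for the sample mean and integrating the bound of Corollary 6, we obtain

$$0\le\mathbf E\sup_{f\in\mathcal N}|\Delta(f)|-\mathbf E\|\bar x-\mathbf Ex\|\le\frac{C_q'\,\sigma}{\sqrt l}.$$

For standard normal $x$, the expected uniform deviation is thus $\sqrt{d/l}\,\bigl(1+O(d^{-1/2})\bigr)$. The bounds of order $l^{-1/2}$ obtained from the symmetrized contraction principle [18], [19], [20] contain a factor $\sqrt L$, which Sellke [21] removes for ReLU networks whose matrices are far from rank one. Here the leading term is identified exactly: it is the deviation of the linear functions.

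## REFERENCES

[1] V. N. Vapnik and A. Ya. Chervonenkis, *Necessary and sufficient conditions for the uniform convergence of means to their expectations*, Theory Probab. Appl., 26 (1981), pp. 532–553.

[2] V. N. Vapnik and A. Ya. Chervonenkis, *The necessary and sufficient conditions for consistency in the empirical risk minimization method*, Pattern Recognition and Image Analysis, 1 (1991), pp. 283–305.

[3] B. Efron, *How biased is the apparent error rate of a prediction rule?*, J. Amer. Statist. Assoc., 81 (1986), pp. 461–470.

[4] W.-K. Mak, D. P. Morton and R. K. Wood, *Monte Carlo bounding techniques for determining solution quality in stochastic programs*, Oper. Res. Lett., 24 (1999), pp. 47–56.

[5] D. Bartl and S. Mendelson, *A uniform Dvoretzky–Kiefer–Wolfowitz inequality*, arXiv:2312.06442.

[6] M. T. Boedihardjo, *Sharp bounds for max-sliced Wasserstein distances*, arXiv:2403.00666.

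[7] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[8] T. Kamae, U. Krengel and G. L. O'Brien, *Stochastic inequalities on partially ordered spaces*, Ann. Probab., 5 (1977), pp. 899–912.

[9] N. Alon, *An extremal problem for sets with applications to graph theory*, J. Combin. Theory Ser. A, 40 (1985), pp. 82–89.

[10] G. Moshkovitz and A. Shapira, *Exact bounds for some hypergraph saturation problems*, J. Combin. Theory Ser. B, 111 (2015), pp. 242–248.

[11] J. Balogh, B. Bollobás, R. Morris and O. Riordan, *Linear algebra and bootstrap percolation*, J. Combin. Theory Ser. A, 119 (2012), pp. 1328–1335.

[12] C. J. Maddison, D. Tarlow and T. Minka, *A\* sampling*, Advances in Neural Information Processing Systems, 27 (2014).

[13] K. Roberts, *The characterization of implementable choice rules*, in Aggregation and Revelation of Preferences, J.-J. Laffont, ed., North-Holland, Amsterdam, 1979.

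[14] R. Lavi, A. Mu'alem and N. Nisan, *Two simplified proofs for Roberts' theorem*, Soc. Choice Welf., 32 (2009), pp. 407–423.

[15] I. G. Macdonald, *Notes on Schubert Polynomials*, LACIM, Montréal, 1991.

[16] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab., 18 (1990), pp. 1269–1283.

[17] H. W. J. Reeve, *A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality*, arXiv:2403.16651.

[18] N. Golowich, A. Rakhlin and O. Shamir, *Size-independent sample complexity of neural networks*, Inf. Inference, 9 (2020), pp. 473–504.

[19] A. R. Barron and J. M. Klusowski, *Complexity, statistical risk, and metric entropy of deep nets using total path variation*, arXiv:1902.00800.

[20] J. Nakhleh and R. D. Nowak, *Deep neural variation spaces: a unifying perspective on depth and complexity*, arXiv:2607.05546.

[21] M. Sellke, *On size-independent sample complexity of ReLU networks*, arXiv:2306.01992.
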